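# The Price of Similar Performance Across Centers: Sharp Worst-Case Limits for Biomarker Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

A biomarker combination from a multicenter study should discriminate well, and about equally well in every center. To this end, Meisner, Parikh and Kerr maximize, over linear combinations, the center-adjusted AUC (aAUC) minus a multiple of the variance of the center-specific AUCs. We study how far this can be improved by any combination, nonlinear or randomized, that is not told the patient's center.

For $p$ biomarkers with joint densities, we find the exact optimal value of the penalized criterion in the worst case over center-specific increasing transformations of the assays. It is the maximum of a quadratic over the $\ell_{1/2}$ unit ball. If the biomarkers have a common aAUC and uncorrelated, equally variable center-specific AUCs, the worst-case trade-off is cubic. Keeping a fraction $\kappa$ of their excess aAUC over $1/2$ means keeping at least a fraction $\kappa^3$ of their variance, and equality is attainable for $\kappa=1,1/2,\dots,1/p$.

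We also consider populations in which a fixed aAUC in $(1/2,1)$ is attainable under every weighting of the $M$ centers. When $p$ may grow with $M$, the best AUC that can be guaranteed in all centers at once is $1/2+\Theta(1/\log M)$, even if each center follows its own linear logistic model. These limits apply at every sample size, although the examples require very many centers.

**Short title:** Limits on similar performance across centers

## 1 Introduction

A combination with a good average AUC may work poorly in some of the centers where it is used. Meisner, Parikh and Kerr [1] addressed this by penalizing the variance of the center-specific AUCs. They proved that their fitted combination asymptotically attains the best penalized value among linear combinations. In data on acute kidney injury, cross-validation suggested that variability could be reduced by 25–30% at almost no cost in aAUC. They also noted that their theory gives no guarantee for a new center, and attributed this to the structure of multicenter data.

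Their work leaves open how much the restriction to linear combinations costs, and what could be promised for a new center if the whole population were known. For a measure such as sensitivity, variability can be reduced without loss: one assigns patients at random to several equally good tests whose weaknesses lie in different centers. The AUC compares two patients, who may be assigned different scores, so this argument fails.

We show that, in the worst case, no other argument can replace it. We first find the exact worst-case value of the penalized criterion over all combinations when centers may transform their assays. This yields a cubic trade-off between the aAUC and the variance. We then find, up to constants, the best AUC that can be guaranteed in every center, or in a new center with given probability. Our bounds concern population quantities, so they apply to every fitting method.

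## 2 Background

### 2.1 Center-adjusted AUC and penalization

Subscripts $D$ and $\bar D$ refer to cases and controls. If $S_D^c$ and $S_{\bar D}^c$ are the scores that a combination $s$ gives to an independent case and control from center $c$, write
$$
G_c(s)=E\,\mathrm{sign}(S_D^c-S_{\bar D}^c),\qquad AUC_c(s)=\{1+G_c(s)\}/2 .
$$
Thus ties receive half credit. With $w_c$ the share of cases belonging to center $c$, the adjusted AUC [2], the between-center variance and the criterion of [1] are
$$
aAUC(s)=\sum_c w_cAUC_c(s),\qquad V(s)=\sum_c w_c\{AUC_c(s)-aAUC(s)\}^2,
$$
$$
Q(s;\lambda)=aAUC(s)-\lambda V(s),\qquad \lambda\ge0 .
$$
Yang et al. [3] study algorithms for a related objective, the smallest of the within-group and between-group AUCs.

### 2.2 Nontransitivity

The closest earlier limit that we know comes from nontransitive dice. For $M\ge3$ independent variables arranged in a cycle, the smallest probability that one exceeds its predecessor is at most $1-1/[4\cos^2\{\pi/(M+2)\}]$. This bound is sharp and increases to $3/4$ [4,5]. Demler and Demler [6] discuss its meaning for AUCs.

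In our setting, let the cases in each center be distributed like the controls in the next, cyclically, with $M$ disjoint supports. An aAUC of $1-1/M$ is then attainable under any weights, but every combination has an AUC below $3/4$ somewhere. Theorem 2 lowers this barrier to $1/2$ and determines the rate.

### 2.3 Order-invariant rules

Barberà and Sonnenschein [7] and McLennan [8] proved randomized versions of Arrow's theorem. In McLennan's version, pairwise probabilities are additive in the voters, as under a random dictatorship. Biomarkers play the role of voters below. The additional restriction that we find is a nonconvex constraint on the coefficients, which arises because patients are scored independently.

We use two further ideas. Gravin, Sun and Tang [9] constructed random sets whose elements reveal almost nothing about their ranks, in order to reduce numerical rules to ordinal ones. Jahel and Tsankov [10] proved a conditional independence theorem for invariant random structures, of which we need a special case.

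## 3 Methods

A *population* $\mathcal P$ consists of finitely many centers $c=1,\dots,M$, positive weights $w_c$ summing to one, and case and control distributions for $\mathbf X=(X_1,\dots,X_p)$ in each center. A *combination* is any real Borel function $s(\mathbf X,U)$, where $U$ is a uniform random number drawn independently for each patient. It may be chosen with full knowledge of the population, but it does not take the center as an argument. A *linear* combination is $\boldsymbol\theta^\top\mathbf X$ with $\|\boldsymbol\theta\|=1$. We assume throughout:

**(A1)** In every center, the case and control distributions have Lebesgue densities on $\mathbb R^p$.

### 3.1 Stratified combinations

Assign patients at random to strata, rank the strata in a fixed order, and use a different score within each. A score then matters only when both members of a pair fall in its stratum, so its contribution is quadratic in the stratum probability. This leads to the set
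$$
\mathcal K_r=\Big\{\alpha\in\mathbb R^r:\ \sum_{j=1}^r|\alpha_j|^{1/2}\le1\Big\}.
$$

**Proposition 1.**

(a) *For any combinations $s_1,\dots,s_r$ and any $\alpha\in\mathcal K_r$, there is a combination $s$ with $G_c(s)=\sum_j\alpha_jG_c(s_j)$ in every center of every population.*

(b) *In a population satisfying (A1), the center-specific AUCs of any combination can be approximated arbitrarily well by those of a function of $\mathbf X$ alone.*

The proof is in Appendix B. By (b), allowing randomization changes none of the optimal values below.

### 3.2 Center effects

An *assay transformation* is a map $h(\mathbf x)=(h_1(x_1),\dots,h_p(x_p))$, where each $h_k$ is an increasing, piecewise linear bijection of $\mathbb R$. Let $H$ be a random assay transformation with finitely many values. The population $\mathcal P^H$ has centers $(c,h)$ with weights $w_cP(H=h)$. Center $(c,h)$ has the patient distribution of center $c$, but reports $h(\mathbf X)$.

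These center effects preserve (A1), the center-specific ROC curve of each biomarker, and the best AUC that a center could obtain with a combination of its own.

### 3.3 Worst-case optimality of stratification

For any starting population, there are center effects under which every combination behaves on average like a stratified one.

**Theorem 1.** *Let $\mathcal P$ satisfy (A1) and let $\eta>0$. There is a finitely supported $H$ with the following property. For every combination $s$, one can define jointly with $H$ a random vector $\alpha\in\mathcal K_p$ such that*
$$
E\,\Big|\,E\{G_{c,H}(s)\mid\alpha\}-\sum_{k=1}^p\alpha_kG_c(X_k)\Big|\le\eta,\qquad c=1,\dots,M. \tag{1}
$$
*If $s$ is linear, $\alpha$ can be taken to be a signed coordinate vector.*

Appendix A contains the proof. We choose $H$ so that reported values convey almost nothing beyond their order in each coordinate. A combination then induces a random ranking that is nearly invariant under increasing transformations. The main step shows that, conditionally on its invariant events, an invariant ranking has the pairwise probabilities of a stratified combination. Independent scoring of patients transfers this description to the center-specific AUCs.

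One can read $\alpha$ as dividing the assay transformations into groups, with (1) describing average performance within a group. Variation within a group only adds to $V(s)$, so these averages suffice to bound the penalized criterion.

## 4 Results

### 4.1 The penalized criterion

Let $a_k=aAUC(X_k)-1/2$ and $\mathbf a=(a_1,\dots,a_p)$. Let $\Sigma$ be the covariance matrix of $(AUC_c(X_1),\dots,AUC_c(X_p))$ under the weights $w_c$. Both are unchanged by passing to $\mathcal P^H$. Write $Q^H$ for the criterion in $\mathcal P^H$.

**Corollary 1.** *Under (A1), for every $\lambda\ge0$,*
$$
\inf_H\ \sup_s\ Q^H(s;\lambda)=\frac12+\max_{\alpha\in\mathcal K_p}\{\alpha^\top\mathbf a-\lambda\,\alpha^\top\Sigma\alpha\}, \tag{2}
$$
$$
\inf_H\ \sup_{\|\boldsymbol\theta\|=1}Q^H(\boldsymbol\theta^\top\mathbf X;\lambda)=\frac12+\max_k\{|a_k|-\lambda\Sigma_{kk}\}. \tag{3}
$$
*The $H$ of Theorem 1 attains both infima to within $(\lambda+1/2)\eta$, simultaneously for all $\lambda$.*

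Equation (3) is the worst-case value of the target in [1], and (2) is exactly how far that value can be raised by enlarging the class of combinations. The two agree at $\lambda=0$. The shape of $\mathcal K_p$ matters only when variability is penalized.

### 4.2 The trade-off between performance and variability

**Corollary 2.** *Assume (A1). Suppose that $|a_k|\le a$ for all $k$ and that $\Sigma-\tau^2I$ is positive semidefinite, where $a,\tau>0$. For every $\eta>0$ there is an $H$ such that, in $\mathcal P^H$, every combination satisfies*
$$
V(s)\ \ge\ \tau^2\left|\frac{aAUC(s)-1/2}{a}\right|^3-\eta,
$$
*and every linear combination satisfies $V(s)\ge\tau^2-\eta$.*

*Conversely, suppose that all $a_k=a$ and $\Sigma=\tau^2I$. For each $r=1,\dots,p$, some combination has $aAUC=1/2+a/r$ and $V=\tau^2/r^3$ in every $\mathcal P^H$.*

Both corollaries are proved in Appendix B.

For an example, take $p\ge4$ and $2^p$ equally weighted centers indexed by $\sigma\in\{-1,1\}^p$. Let the biomarkers be independent normal variables with unit variance given disease status, with $AUC_\sigma(X_k)=0.7+0.1\sigma_k$. Then $a=0.2$ and $\tau=0.1$. For large $p$, the sum of the biomarkers is nearly perfect in every center.

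After the center effects of Corollary 2 are introduced, each center still has a nearly perfect combination of its own. However, no common linear combination has a between-center standard deviation appreciably below $0.1$. All other combinations obey Table 1.

**Table 1.** Worst-case limits in the example, up to an arbitrarily small error.

| Permitted standard deviation | Upper bound on aAUC | Attained by |
|---|---|---|
| 0.1 | 0.700 | one biomarker |
| 0.07 | 0.658 | (bound only) |
| 0.05 | 0.626 | (bound only) |
| $0.1/\sqrt8$ | 0.600 | two strata |
| 0.0125 | 0.550 | four strata |

### 4.3 Performance in a new center

No guarantee is possible if the biomarkers are uninformative in some centers. To exclude this, and direct conflicts between centers, we assume a lower bound on
$$
v(\mathcal P)=\inf_{w'}\ \sup_s\ \sum_cw'_cAUC_c(s),
$$
where $w'$ ranges over all probability vectors. This is the aAUC that can be reached whatever the mix of centers.

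Let $u_\delta(\mathcal P)$ be the supremum of those $u$ for which one combination has $AUC_c\ge u$ in centers of total weight at least $1-\delta$. It is the best AUC that can be promised, with probability $1-\delta$, for a center drawn according to $w$. Taking $\delta=0$ covers every center. Put $M_\delta=\min(M,1/\delta)$, with $1/0=\infty$.

**Theorem 2.** *Let $M\ge2$ and $0\le\delta\le1/2$.*

(a) *Every population with $M$ centers satisfies*
$$
u_\delta(\mathcal P)\ge\frac12+\frac{\{v(\mathcal P)-1/2\}^3}{5\log M_\delta}.
$$

(b) *For every integer $b\ge10$, there is a population with $M$ centers and at most $\max(1,\log M_\delta)$ biomarkers such that*
$$
v(\mathcal P)\ge1-\frac5b,\qquad u_\delta(\mathcal P)\le\frac12+\frac{8b^2\log b}{\log M_\delta}.
$$
*In each center, the case and control distributions are normal with identity covariance, and the individual biomarkers have average AUC at least $1-5/b$.*

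Thus, for fixed $v_0\in(1/2,1)$, the worst case of $u_\delta-1/2$ over populations with $v\ge v_0$ has exact order $1/\log M_\delta$. The constants depend only on $v_0$. Letting $b$ grow slowly with $M$ gives populations with $v\to1$ and $u_0\to1/2$, although each center satisfies its own linear logistic model exactly.

The proof is in Appendix C. For (b), we show that any combination admits two large sets of patient types between which its AUC is nearly constant. The population is built so that some center has its controls in the first set and its cases in the second, while another center has the reverse.

## 5 Discussion

The inexpensive reduction in variability observed in [1] reflects favorable structure in the data. It cannot be guaranteed from the center-specific ROC curves of the biomarkers, even with unrestricted combinations and unlimited samples. Under worst-case center effects, linear combinations do no better on the penalized criterion than one biomarker. Nonlinear combinations can do better, but only by as much as random stratification. We regard stratification as a benchmark and do not propose it for clinical use.

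The limits concern a single score applied without reference to center. Replacing each measurement by its within-center percentile removes the transformations in Theorem 1. The theorem therefore supports harmonizing assays or collecting local reference data. Theorem 2 shows that the difficulty with new centers persists when every center's distribution is known.

Our examples are large. The proof of Theorem 1 uses compactness and gives no useful bound on the number of centers. The constant in Theorem 2(b) is also large, and we have not found the sharp dependence on $v_0$. The exact trade-off for a small number of centers, or for center effects of limited size, remains open.

## Appendix A

This appendix proves Theorem 1. Write $[n]=\{1,\dots,n\}$. Two points are *separated* if they differ in every coordinate, and the sign of a vector is taken coordinatewise. Given a linear order $\prec$, put $\chi(x,y)=1(x\prec y)-1(y\prec x)$.

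### A.1 Invariant random orders

Let $\Gamma$ be the group of maps of $\mathbb Q^p$ that act by an increasing bijection of $\mathbb Q$ in each coordinate. Consider a $\Gamma$-invariant probability law on the linear orders of $\mathbb Q^p$. The group acts on random variables through $\gamma\,1(x\prec y)=1(\gamma x\prec\gamma y)$.

It also acts on the union of axes $[p]\times\mathbb Q$. We identify a point $x$ with the subset $\{(k,x_k):k\in[p]\}$, so separated points are disjoint sets. For finite $A\subset[p]\times\mathbb Q$, let $\Gamma_A$ be the subgroup fixing $A$ pointwise. Let $\mathcal F_A$ be the $\sigma$-field of events that each element of $\Gamma_A$ preserves up to a null set, and let $E_A$ be conditional expectation given $\mathcal F_A$. Invariance gives $\gamma E_Af=E_{\gamma A}\gamma f$. In particular, $E_A\gamma f=E_Af$ for $\gamma\in\Gamma_A$.

The first lemma is a special case of [10, Theorem 3.4]. We include a direct proof.

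**Lemma 1.** *If $A,B$ are finite and $f\in L^2$ is $\mathcal F_A$-measurable, then $E_Bf=E_{A\cap B}f$.*

*Proof.* We use induction on $|A\setminus B|$. The case $A\subset B$ is immediate. Otherwise take $t_0\in A\setminus B$ and put $A'=A\setminus\{t_0\}$.

The orbit $O$ of $t_0$ under $\Gamma_{A'}$ is an open interval of one axis. For $t\in O$, set $f_t=\gamma f$, where $\gamma\in\Gamma_{A'}$ and $\gamma t_0=t$. This does not depend on the choice of $\gamma$, since $\Gamma_A$ fixes $f$.

The group $\Gamma_{A'}$ is transitive on two-element subsets of $O$. Hence $Ef_tf_{t'}$ has a common value $\beta\le Ef^2$ for $t\ne t'$. The averages of $f_t$ over finite sets $W,W'\subset O$ therefore satisfy
$$
E(\bar f_W-\bar f_{W'})^2\le(Ef^2-\beta)\big(|W|^{-1}+|W'|^{-1}\big).
$$
They converge in $L^2$ to a single limit $\bar f$ as $|W|\to\infty$. Since $\Gamma_{A'}$ permutes the $f_t$, this limit is $\mathcal F_{A'}$-measurable.

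Taking $W$ within the infinite orbit of $t_0$ under $\Gamma_{A'\cup B}$ shows that $E_B\bar f=E_Bf$, and hence $E_{A\cap B}\bar f=E_{A\cap B}f$. The induction hypothesis gives $E_B\bar f=E_{A\cap B}\bar f$. ∎

**Lemma 2.** *There is an $\mathcal F_\emptyset$-measurable $\alpha\in\mathcal K_p$ such that, for all separated $x,y$,*
$$
E_\emptyset\,\chi(x,y)=\alpha^\top\mathrm{sign}(y-x).
$$

*Proof.* All statements below hold almost surely. For $\rho\in\{-1,1\}^p$, define
$$
\psi_x(\rho)=E_x1(z\prec x),\qquad\text{where }\mathrm{sign}(z-x)=\rho.
$$
The choice of $z$ is immaterial because $\Gamma_x$ is transitive on each open orthant at $x$. Also $\gamma\psi_x=\psi_{\gamma x}$. Thus the conditional law $\pi$ of the vector $\psi_x$ given $\mathcal F_\emptyset$ does not depend on $x$. By Lemma 1, $\pi$ is also the conditional law of $\psi_y$ given $\mathcal F_x$ when $x,y$ are separated.

Let $x,y,z$ be pairwise separated. Transitivity of the order gives
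$$
1(x\prec y)1(z\prec x)\le1(x\prec y)1(z\prec y).
$$
Applying $E_{x\cup y}$ and Lemma 1, we obtain
$$
x\prec y\quad\Longrightarrow\quad\psi_x\{\mathrm{sign}(z-x)\}\le\psi_y\{\mathrm{sign}(z-y)\}. \tag{4}
$$
Fix separated $x,y$ and put $\sigma=\mathrm{sign}(y-x)$. We use (4) in two cases.

*Case 1: $\psi_x\ne\psi_y$.* Taking $z$ far out in each orthant shows that $x\prec y$ implies $\psi_x\le\psi_y$ in every component. The same holds with $x$ and $y$ exchanged. In this case, therefore, $y\prec x$ if and only if $\psi_y\le\psi_x$.

*Case 2: $\psi_x=\psi_y=f$, where $f$ is not constant on $\{-1,1\}^p$.* There are $\rho,\rho'$ differing in exactly one coordinate with $f(\rho)<f(\rho')$. Choose the first such pair in a fixed list. Denote that coordinate by $k=k(f)$ and put $d(f)=\rho_k$.

Suppose $\sigma_k=d(f)$. Place $z_k$ between $x_k$ and $y_k$, and place the other coordinates of $z$ far out in the directions given by $\rho$. Then $\mathrm{sign}(z-x)=\rho$ and $\mathrm{sign}(z-y)=\rho'$. By (4), $y\prec x$ would imply $f(\rho')\le f(\rho)$, so $x\prec y$. If $\sigma_k=-d(f)$, exchanging $x$ and $y$ gives $y\prec x$.

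Now integrate over $\psi_y$ given $\mathcal F_x$. On the event that $f=\psi_x$ is nonconstant, the two cases give
$$
\psi_x(\sigma)=E_x1(y\prec x)=\pi\{f':f'\le f,\ f'\ne f\}+\pi\{f\}\,1\{\sigma_{k(f)}=-d(f)\}.
$$
This holds for every $\sigma$, so on that event
$$
\psi_x(-\sigma)-\psi_x(\sigma)=\pi\{f\}\,d(f)\,\sigma_{k(f)}.
$$
When $\psi_x$ is constant, the left side is zero. Consequently
$$
E_\emptyset\chi(x,y)=E_\emptyset\psi_y(-\sigma)-E_\emptyset\psi_x(\sigma)
=E_\emptyset\{\psi_x(-\sigma)-\psi_x(\sigma)\}
=\sum_f\pi\{f\}^2d(f)\sigma_{k(f)},
$$
where the sum is over the nonconstant atoms of $\pi$. Set $\alpha_k=\sum_{f:k(f)=k}\pi\{f\}^2d(f)$. Then $|\alpha_k|^{1/2}\le\sum_{f:k(f)=k}\pi\{f\}$, and summing over $k$ gives $\alpha\in\mathcal K_p$. ∎

### A.2 A finite version

An *embedding* $[n]^p\to[N]^p$ is a map that acts by a strictly increasing function in each coordinate. Call a random order on $[N]^p$ *$\zeta$-invariant* if, for every $n\le N$, the orders induced on $[n]^p$ by any two embeddings have laws within total variation distance $\zeta$.

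Fix positive integers $g$ and $r$, and let $\mathcal D$ be the set of ordered pairs of separated points of $[g]^p$. For $(x,y)\in\mathcal D$ and $t\in\mathbb R^{\mathcal D}$, put
$$
T(x,y)=\frac1r\sum_{j=0}^{r-1}\chi(x+jg\mathbf 1,\ y+jg\mathbf 1),\qquad
R(t)=\min_{\alpha\in\mathcal K_p}\sum_{(x,y)\in\mathcal D}\big|t(x,y)-\alpha^\top\mathrm{sign}(y-x)\big|.
$$

**Lemma 3.** *There are $N\ge rg$ and $\zeta>0$ such that every $\zeta$-invariant random order on $[N]^p$ satisfies $ER(T)\le2g^{2p}/\sqrt r$.*

*Proof.* First consider an invariant order on $\mathbb Q^p$. By Lemma 2, each summand of $T(x,y)$ has conditional mean $\alpha^\top\mathrm{sign}(y-x)$ given $\mathcal F_\emptyset$. Different summands involve disjoint subsets of the axes, so by Lemma 1 their deviations from this mean are orthogonal. Each deviation has second moment at most one. Thus $ER(T)\le g^{2p}/\sqrt r$.

If the lemma were false, there would be counterexamples with $N\to\infty$ and $\zeta\to0$. Along a subsequence, their restrictions to $[n]^p$ converge in law, to $\nu_n$ say, for every $n$. Every embedding $[n']^p\to[n]^p$ pulls $\nu_n$ back to $\nu_{n'}$.

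Assign the law $\nu_n$ to each grid in $\mathbb Q^p$ with $n$ values per axis. These laws are consistent, so they define an invariant random order on $\mathbb Q^p$. Since $R(T)$ depends only on the order on $[rg]^p$, this order has $ER(T)\ge2g^{2p}/\sqrt r$, a contradiction. ∎

### A.3 Proof of Theorem 1

We use the following result [9, Lemma 2.4 of the arXiv version].

> For every $N$ and $\zeta'>0$, there is a finitely supported random sequence of positive integers $\xi(1)<\dots<\xi(N)$ such that the subsequences indexed by any two subsets of $[N]$ of equal size have laws within total variation distance $\zeta'$.

*Step 1: discretization.* Put $\epsilon=\eta/5$. By (A1), there are disjoint closed intervals $I_1<\dots<I_g$, of positive but arbitrarily small length, such that each of the $2M$ distributions is within total variation distance $\epsilon/4$ of a mixture of uniform distributions on the boxes $I_x=\prod_kI_{x_k}$, $x\in[g]^p$. To obtain them, approximate the densities by histograms on a common grid and shrink the cells slightly.

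Take the intervals so short that, in every center, the probability that a case and a control have some coordinate in the same interval is at most $\epsilon/2$. Under the mixtures, this probability is at most $\epsilon$.

Let $\mu_c(x,y)$ be the probability, under the mixtures, that the control is in $I_x$ and the case is in $I_y$. Let $Y_x$ be independent and uniform on $I_x$. For every Borel $\varphi$ with $|\varphi|\le1$,
$$
\Big|E\varphi(\mathbf X^c_{\bar D},\mathbf X^c_D)-\sum_{(x,y)\in\mathcal D}\mu_c(x,y)E\varphi(Y_x,Y_y)\Big|\le2\epsilon. \tag{5}
$$
In particular,
$$
\Big|G_c(X_k)-\sum_{(x,y)\in\mathcal D}\mu_c(x,y)\,\mathrm{sign}(y_k-x_k)\Big|\le2\epsilon. \tag{6}
$$

*Step 2: the center effects.* Choose $r$ with $3g^{2p}/\sqrt r\le\epsilon$, and take $N,\zeta$ from Lemma 3. Let $\xi_1,\dots,\xi_p$ be independent copies of the quoted sequence with $\zeta'=\zeta/p$, and let $\xi_{\max}$ be a constant bounding their values.

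Put $\Lambda=2p\,\xi_{\max}$ and choose an integer $\ell\ge2p^2/\epsilon$. Independently, draw $L_1,\dots,L_p$ uniformly from $[\ell]$ and $J$ uniformly from $\{0,\dots,r-1\}$. Let $H_k$ map each $I_i$ increasingly and affinely onto
$$
\Lambda^{L_k}\big[\xi_k(Jg+i),\ \xi_k(Jg+i)+\tfrac12\big].
$$
Interpolate linearly between the intervals and use slope one beyond them. This defines a finitely supported $H$ that does not depend on $s$.

*Step 3: arbitrary combinations.* Fix $s$ and condition on $L$. For each $z\in\mathbb Z^p$, evaluate $s$ at a uniform point of $\prod_k\Lambda^{L_k}[z_k,z_k+\frac12]$ with its own random number. Make these draws independent of each other and of $(\xi,J)$. Order $\mathbb Z^p$ by the scores, breaking ties with independent uniform variables.

Pull this order back to $[N]^p$ by the map $x\mapsto(\xi_1(x_1),\dots,\xi_p(x_p))$. The order induced by an embedding is obtained by applying a fixed Markov kernel to the corresponding subsequences of $\xi_1,\dots,\xi_p$. The order on $[N]^p$ is therefore $\zeta$-invariant.

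Put $t_\xi=E(T\mid\xi)$. Given $\xi$, the $r$ summands of $T(x,y)$ involve disjoint pairs of points and are independent. Hence $E|T(x,y)-t_\xi(x,y)|\le r^{-1/2}$. Since $R$ is 1-Lipschitz in the $\ell_1$ norm, Lemma 3 gives
$$
ER(t_\xi)\le3g^{2p}/\sqrt r\le\epsilon .
$$
Let $\alpha=\alpha(\xi,L)\in\mathcal K_p$ attain the minimum in $R(t_\xi)$.

For each value of $H$, apply (5) to the sign of the difference of the two scores, averaged over their random numbers. Averaging over $J$ gives
$$
\Big|E\{G_{c,H}(s)\mid\xi,L\}-\sum_{(x,y)\in\mathcal D}\mu_c(x,y)t_\xi(x,y)\Big|\le2\epsilon .
$$
Together with (6) and $\|\alpha\|_1\le1$, this yields
$$
\Big|E\{G_{c,H}(s)\mid\xi,L\}-\sum_k\alpha_kG_c(X_k)\Big|\le4\epsilon+R(t_\xi).
$$
The right side has expectation at most $\eta$. Since $\alpha$ is a function of $(\xi,L)$, Jensen's inequality gives (1).

*Step 4: linear combinations.* Let $s=\boldsymbol\theta^\top\mathbf X$, and let $k^*$ be the first maximizer of $|\theta_k|\Lambda^{L_k}$. For any two nonzero coefficients, the ratio of these quantities lies in $(1/\Lambda,\Lambda)$ with probability at most $2/\ell$. Thus, outside an event of probability at most $p^2/\ell$, the largest is at least $\Lambda$ times each of the others.

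Off that event, consider a pair of patients in boxes $(x,y)\in\mathcal D$. Coordinate $k^*$ contributes at least $|\theta_{k^*}|\Lambda^{L_{k^*}}/2$ in absolute value to their score difference. The other coordinates together contribute at most $(p-1)\xi_{\max}|\theta_{k^*}|\Lambda^{L_{k^*}-1}$, which is smaller. The score difference therefore has sign $\mathrm{sign}(\theta_{k^*})\,\mathrm{sign}(y_{k^*}-x_{k^*})$.

Take $\alpha$ to be $\mathrm{sign}(\theta_{k^*})$ times the $k^*$th coordinate vector. By (5) and (6), the left side of (1) is at most $4\epsilon+2p^2/\ell\le\eta$. ∎

## Appendix B

*Proof of Proposition 1.* For (a), use $U$ to select stratum $j\ge1$ with probability $|\alpha_j|^{1/2}$, and stratum $0$ with the remaining probability. Give score $0$ in stratum $0$. In stratum $j\ge1$, give score $4j+\mathrm{sign}(\alpha_j)\arctan s_j$, evaluating $s_j$ with a fresh random number extracted from $U$.

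Patients in different strata are ordered by stratum. The strata of a case and a control are independent and identically distributed, so these pairs contribute zero to $G_c$. Pairs within stratum $j$ contribute $\alpha_jG_c(s_j)$.

For (b), truncate $s$ and round it to a fine grid. By dominated convergence, the resulting finite-valued combinations approximate every $G_c(s)$. The theorem of Dvoretzky, Wald and Wolfowitz [11] states that, given finitely many atomless distributions, every finite-valued randomized rule has a nonrandomized version with the same output law under each. Apply it to the $2M$ case and control distributions. ∎

*Proof of Corollary 1.* Put $A_c(\alpha)=\{1+\sum_k\alpha_kG_c(X_k)\}/2\in[0,1]$. Under $w$, these numbers have mean $1/2+\alpha^\top\mathbf a$ and variance $\alpha^\top\Sigma\alpha$. Proposition 1(a) attains $A_c(\alpha)$ in every center $(c,h)$, proving "$\ge$" in (2). The combinations $\pm X_k$ prove "$\ge$" in (3).

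Now take $H$ from Theorem 1, fix $s$, and let $t$ be its aAUC in $\mathcal P^H$. The function $\phi(u)=u-\lambda(u-t)^2$ is concave and $(1+2\lambda)$-Lipschitz on $[0,1]$. Jensen's inequality and (1) give
$$
\begin{aligned}
Q^H(s;\lambda)&=\sum_cw_cE\phi\{AUC_{c,H}(s)\}\\
&\le E\sum_cw_c\phi\{A_c(\alpha)\}+(\lambda+\tfrac12)\eta\\
&\le E\{\tfrac12+\alpha^\top\mathbf a-\lambda\alpha^\top\Sigma\alpha\}+(\lambda+\tfrac12)\eta .
\end{aligned}
$$
The last step holds because the mean squared deviation from $t$ is at least the variance. Bound the expectation by the maximum over $\mathcal K_p$ or, for linear $s$, over signed coordinate vectors. ∎

*Proof of Corollary 2.* Apply Theorem 1 with error $\eta'\le2a$. The preceding argument, applied to $(u-t)^2$, gives
$$
V(s)\ge E\alpha^\top\Sigma\alpha-\eta'\ge\tau^2E\|\alpha\|_2^2-\eta' .
$$
For linear $s$ we have $\|\alpha\|_2=1$. In general, Hölder's inequality gives
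$$
\|\alpha\|_1\le\Big(\sum_k|\alpha_k|^{1/2}\Big)^{2/3}\Big(\sum_k\alpha_k^2\Big)^{1/3}\le\|\alpha\|_2^{2/3}.
$$
Hence $V(s)\ge\tau^2(E\|\alpha\|_1)^3-\eta'$.

Put $\kappa=|aAUC(s)-1/2|/a$. By (1), $\kappa\le E\|\alpha\|_1+\eta'/(2a)$. Both terms on the right are at most one, so $\kappa^3\le(E\|\alpha\|_1)^3+7\eta'/(2a)$. A sufficiently small $\eta'$ gives the stated bounds.

For the converse, apply Proposition 1(a) to $X_1,\dots,X_r$ with every coefficient equal to $r^{-2}$. ∎

## Appendix C

This appendix proves Theorem 2. We use the bounded differences inequality [12]: if changing any one of $n$ independent arguments changes a function by at most one, then each one-sided deviation of at least $t$ from its mean has probability at most $e^{-2t^2/n}$.

### C.1 Proof of Theorem 2(a)

We combine stratification with the sampling argument for sparse mixed strategies [13]. If $v=1/2$, a constant score suffices. Otherwise fix $0<\gamma<2v-1$.

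The convex hull of the vectors $(G_c(s))_{c\le M}$ meets $(\gamma,\infty)^M$. If it did not, a separating hyperplane would give a probability vector $w'$ with $\sup_s\sum_cw'_cG_c(s)\le\gamma$, contradicting the definition of $v$. Thus some finitely supported distribution on combinations gives $G_c$ a mean above $\gamma$ for every $c$.

Draw $s_1,\dots,s_r$ independently from it, where
$$
r=\lfloor8\gamma^{-2}\log M_\delta\rfloor+1\le10\gamma^{-2}\log M_\delta .
$$
Call center $c$ bad if $r^{-1}\sum_jG_c(s_j)<\gamma/2$. This has probability at most $e^{-r\gamma^2/8}<1/M_\delta$. If $M_\delta=M$, some draw has no bad center. Otherwise, some draw has bad centers of total weight less than $\delta$.

Apply Proposition 1(a) to that draw with $\alpha_j=r^{-2}$. Every center that is not bad has
$$
AUC_c-\frac12\ge\frac{\gamma}{4r}\ge\frac{\gamma^3}{40\log M_\delta}.
$$
Let $\gamma$ increase to $2v-1$. ∎

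### C.2 Large sets with poor discrimination

The next lemma is in the spirit of the homogeneous-set theorem for semi-algebraic relations [14]. We need sets whose relative size is only singly exponential in the inverse error.

**Lemma 4.** *Let $(F_x)_{x\in\mathcal X}$ be a finite family of distributions on $\mathbb R$, and let $q\ge2$ be an integer. There are sets $A,B\subset\mathcal X$, each of size at least $8\cdot4^{-q}|\mathcal X|$, such that control scores distributed as $F_x$ and case scores distributed as $F_y$ have AUC at most $1/2+1/q$ for all $x\in A$ and $y\in B$.*

*Proof.* We may assume that all $F_x$ are continuous. Indeed, let $F$ be their average distribution function, and replace a score $S$ by $F(S-)+U\{F(S)-F(S-)\}$ with an independent uniform $U$. This breaks ties at random, preserves every AUC, and gives continuous laws.

Represent the two scores as $F_x^{-1}(U_1)$ and $F_y^{-1}(U_2)$. Divide the unit square of $(U_1,U_2)$ into $q^2$ equal cells indexed by $[q]^2$, and put $t_{x,i}=F_x^{-1}(i/q)$.

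Start with $A=B=\mathcal X$ and $(i,j)=(1,1)$. While $i,j<q$, compare a median of $(t_{x,i})_{x\in A}$ with a median of $(t_{y,j})_{y\in B}$. Keep the lower half of the set with the smaller median and the upper half of the other, including median values and choosing either way if the medians are equal. Each set retains at least half its elements. One of the following now holds for all remaining pairs.

- If $t_{x,i}\le t_{y,j}$, the case has the larger score almost surely on all cells $(i,j')$ with $j'>j$. Increase $i$ by one.
- If $t_{y,j}\le t_{x,i}$, the control has the larger score almost surely on all cells $(i',j)$ with $i'>i$. Increase $j$ by one.

Each step removes one row or column from the rectangle $\{i'\ge i,\ j'\ge j\}$ and leaves only its cell $(i,j)$ undecided. At termination there have been $i+j-2\le2q-3$ steps, which gives the stated sizes.

The remaining rectangle is a single row or column of $2q-i-j+1$ cells. Hence only $2q-1$ cells are undecided in total. The AUCs of all pairs in $A\times B$ therefore lie in a common interval $[u,u+2/q]$, and those of all pairs in $B\times A$ are at most $1-u$. Since $\min(u+2/q,1-u)\le1/2+1/q$, the result follows after exchanging $A$ and $B$ if necessary. ∎

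### C.3 Proof of Theorem 2(b)

Put
$$
q=\Big\lfloor\frac{\log M_\delta}{4b^2\log b}\Big\rfloor,
$$
and choose $\Delta$ with $\Phi(\Delta/\sqrt2)=1-1/b$, where $\Phi$ is the standard normal distribution function. If $q<2$, the bound on $u_\delta$ exceeds one. It then suffices to take $M$ identical centers with $N(0,1)$ controls and $N(\Delta,1)$ cases. Assume from now on that $q\ge2$.

*The population.* We use a perturbed product of cycles. Perturbed product graphs also appear in hardness results for ordering problems [15].

Let $p=2qb^2\le\log M_\delta$ and $\mathcal X=\{0,\dots,b-1\}^p$. Create one center for each pair $(x,y)\in\mathcal X^2$ such that $y_k>x_k$ in all but at most $4p/b$ coordinates. Its controls are $N(\Delta x,I)$ and its cases are $N(\Delta y,I)$.

There are fewer than $b^{2p}\le M_\delta$ such centers. Give them equal weights, so that each has weight greater than $\delta$. To obtain exactly $M$ centers, divide one into identical copies that share its weight.

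In every center,
$$
\frac1p\sum_kAUC_c(X_k)\ge\Big(1-\frac4b\Big)\Big(1-\frac1b\Big)\ge1-\frac5b .
$$
Under any weights, some biomarker therefore has aAUC at least $1-5/b$. This proves the bound on $v$.

*A center where $s$ performs poorly.* Fix a combination $s$, and let $F_x$ be the law of its score under $N(\Delta x,I)$. Take $A,B$ from Lemma 4. Each has uniform measure at least $8e^{-2q}$ in $\mathcal X$. We show that $A\times B$ contains a center.

Let $Z$ be uniform on $\mathcal X$, let $d$ denote Hamming distance, and put $m=Ed(Z,A)$. The bounded differences inequality gives, for $t\ge0$,
$$
P(Z\in A)\,P\{d(Z,A)\ge t\}\le\exp\Big[-\frac{2\{m^2+(t-m)_+^2\}}p\Big]\le e^{-t^2/p}.
$$
Taking $t=p/b$ yields $P\{d(Z,A)\ge p/b\}\le1/8$.

Let $Z^+$ be obtained by adding one modulo $b$ to every coordinate of $Z$. It is also uniform, so $P\{d(Z^+,B)\ge p/b\}\le1/8$. Finally, the probability that at least $2p/b$ coordinates of $Z$ equal $b-1$ is at most $e^{-4q}$.

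These three probabilities sum to less than one, so some $z$ avoids all three events. Choose $x\in A$ nearest to $z$ and $y\in B$ nearest to $z^+$. Then $y_k=x_k+1$ in all but at most $4p/b$ coordinates, so $(x,y)$ is a center. This center, together with any copies of it, has weight greater than $\delta$, and
$$
AUC_{(x,y)}(s)\le\frac12+\frac1q\le\frac12+\frac{8b^2\log b}{\log M_\delta}.
$$
Since $s$ was arbitrary, the bound on $u_\delta$ follows. ∎
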